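# Minimax Regret for Discounted MDPs with Feature Mapping in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard regret bounds for discounted Markov decision processes (MDPs) with feature mapping are linear in the feature dimension $d$, and the instances that force this have $2^{d-1}$ actions. We instead fix the number of actions $A$ and the discount factor $\gamma$. We determine the minimax regret of linear kernel MDPs, up to logarithmic factors, for all relative sizes of $d$, the horizon $T$ and the parameter norm. The answer has two phase transitions. Let $\kappa=\log(1/\gamma)/\log A$. For large $T$, the regret is $\sqrt{dT}$ if $A\gamma^2\le1$ and $d^{3/4-\kappa/2}\sqrt T$ otherwise. For a parameter of bounded norm, the regret is sublinear uniformly in $d$. Its worst case is $T^{3/4}$ if $A\gamma^3\le 1$ and $T^{1/(1+\kappa)}$ otherwise. The results concern a single trajectory, with no resets or mixing assumptions.

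## 1 Introduction

A feature mapping lets a reinforcement learning algorithm share information across states, and its cost is usually measured by its dimension $d$. Zhou, He and Gu (2021) studied discounted MDPs whose transition kernel is linear in known features, called *linear kernel* or *linear mixture* MDPs. They showed that the optimal regret is of order $d\sqrt T$, up to logarithms and powers of $1/(1-\gamma)$. Their hard instance has two states and $2^{d-1}$ actions, so one decision involves every coordinate of the parameter.

Many tasks have the opposite proportions: few actions, a given discount factor, and very many features. A learner with $A$ actions still faces $A^h$ plans of length $h$, but the end of such a plan carries weight only $\gamma^h$. These two effects compete, which leads us to ask:

> *With the discount factor and the number of actions fixed, how does the optimal regret depend on the dimension, and must it depend on the dimension at all?*

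One formula answers both parts. Let $B$ bound the norm of the parameter, and put $n_h=\gamma^hT$ and $K_h=\min\{A^h,d\}$. Up to logarithmic factors, the minimax regret is

$$R=\max_{h\ge0}\ \min\Big\{n_h,\ \big(K_hB^2n_h^3\big)^{1/4},\ \big(K_hd^2n_h^2\big)^{1/4}\Big\}.\tag{1}$$

We prove this in two parts.

- **Upper bound.** There is a policy with expected regret $\tilde O(R)$, with no additive term polynomial in $d$. For every fixed $\gamma$ and $A$, this improves on $d\sqrt T$ by a power of $d$. The policy comes from a form of posterior sampling that uses coarser descriptions of the parameter at larger depths.
- **Lower bound.** Every policy has regret $\tilde\Omega(R)$ on some instance. Because the trajectory is never reset, the state can remember the learner's data. Our instance uses this memory to keep offering decoys that look as plausible as the true parameter.

Sections 2 and 3 cover earlier work and the setting. Sections 4 and 5 give the algorithm and the theorems. Section 6 lays out the proofs, which the appendices complete.

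**Notation.** We write $H=1/(1-\gamma)$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. Mutual information is $I(\cdot\,;\cdot)$, and $\mathbf I$ is the identity matrix. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\gamma$ and $A$. A tilde on $O$, $\Omega$ or $\Theta$ also hides powers of $\log(BT)$.

## 2 Related Work

**MDPs with feature mappings.** Episodic linear mixture MDPs were studied by Ayoub et al. (2020), among others. The discounted problem is due to Zhou, He and Gu (2021), whose regret adapts that of Liu and Su (2020). Later work sharpened the dependence on the horizon (Zhou, Gu and Szepesvári, 2021; Zhou and Gu, 2022) and analyzed posterior sampling (Li and Luo, 2024; Goo and Hong, 2026). All these upper bounds are linear in $d$. For open-loop planning with a simulator and no features, Bubeck and Munos (2010) found a change of rate at $A\gamma^2=1$.

**Contextual bandits with few arms.** With $K$ arms, $n$ rounds and contexts fixed in advance, the regret is $\sqrt{dn}$ up to logarithms (Li, Wang and Zhou, 2019). In unbounded dimension, Abe and Long (1999) proved the bounds $O(K^{1/2}n^{3/4})$ and $\Omega(K^{1/4}n^{3/4})$.

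The closest work is Jin (2026), who obtained the rate $K^{1/4}\sqrt{dn}$ for $K\le d$, large $n$ and adaptive menus. The fourth root of $K_h$ in (1) is the same phenomenon. We owe to that work the idea of trading the width of confidence intervals against the information needed to correct them. Menus there may depend on the unknown parameter, which a known feature mapping cannot do, so we prove our lower bound from scratch.

**Tools.** The upper bound builds on:

- information ratios and compressed learning targets (Russo and Van Roy, 2016; Dong and Van Roy, 2018);
- the log-determinant of the posterior covariance (Hamidi and Bayati, 2021);
- resampling at geometric times (Xu, Dong and Van Roy, 2022).

Paying information to reduce covariance is in the spirit of Eldan (2020). The codebook in the lower bound is inspired by the Poisson functional representation of Li and El Gamal (2018).

## 3 Preliminaries

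Fix $\gamma\in(0,1)$ and an action set $\mathcal A$ of size $A\ge2$. The state space $\mathcal S$ is countable, and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known.

**Definition 3.1.** A *linear kernel MDP* with dimension $d$ and norm bound $B$ has transitions $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. The mapping $\phi$ is known, and $\theta\in\mathbb R^d$ is unknown with $\|\theta\|_2\le B$. For every $V:\mathcal S\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $1$.

After rescaling, the normalization of Zhou, He and Gu is the case $B=d$. Let $\mathcal B$ be the convex set of vectors $\theta$ of norm at most $B$ for which $P_\theta$ is a transition kernel.

Policies may be randomized and history dependent. Let $V_t^\pi(s_t)$ be the expected discounted return from time $t$ given the history, and let $V^*,Q^*$ be the optimal values.

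**Definition 3.2.** The regret is $\mathrm{Regret}(T)=\sum_{t\le T}[V^*(s_t)-V_t^\pi(s_t)]$. The minimax regret is

$$\mathrm{Reg}^*(d,B,T)=\sup_{\mathcal S,r,\phi,s_1}\ \inf_\pi\ \sup_{\theta\in\mathcal B}\ \mathbb E\,\mathrm{Regret}(T).$$

Define the gap $g_t=V^*(s_t)-Q^*(s_t,a_t)\in[0,H]$. Telescoping the Bellman equation gives $\mathbb E[V^*(s_t)-V^\pi_t(s_t)]=\sum_{i\ge0}\gamma^i\,\mathbb Eg_{t+i}$. Hence

$$\mathbb E\sum_{t\le T}g_t\ \le\ \mathbb E\,\mathrm{Regret}(T)\ \le\ H\,\mathbb E\sum_{t\le T}g_t+H^3.\tag{2}$$

## 4 The Proposed Algorithm

The algorithm takes a finitely supported prior on $\mathcal B$. A minimax argument will then give one policy for all $\theta$.

Note that $\sqrt T\le R\le T$. Put $\epsilon=R/T$ and $U=\min\{h\ge0:\gamma^h\le\epsilon\}$, so $U\lesssim\log T$. For $h<U$ define

$$\alpha_h=\frac{\gamma^hK_h}{\epsilon},\qquad \beta_h=\max_{j\le h}\frac{\gamma^j\sqrt{K_j}}{\epsilon},\qquad \lambda_h=\frac{\epsilon}{\gamma^h\beta_h},\qquad \sigma_h=\frac{\epsilon}{\gamma^h}.$$

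For $j\le h<U$, these satisfy

$$\beta_h\ge1,\qquad \alpha_j\le\epsilon\gamma^{-h}\beta_h^2\le\beta_h^2.\tag{3}$$

A *sketch* of $\theta$ is a random tuple $Z=(Z_0,\dots,Z_{U-1})$, specified by its conditional law given $\theta$, in which $Z_{h+1}$ is a function of $Z_h$. From $Z_h$ we build a prediction $f_h$ of $P_\theta V_{h+1}$.

**Algorithm 1 (Sketched posterior sampling).** In each epoch:

1. Let $\mu$ be the posterior of $\theta$, and choose a sketch as described below.
2. Draw $\tilde\theta\sim\mu$, and draw its sketch $\tilde Z$.
3. Set $V_U=0$. For $h=U-1,\dots,0$, compute $f_h$ from $\tilde Z_h$, and set $Q_h=r+\gamma f_h$ and $V_h=\max_aQ_h(\cdot,a)$.
4. For $h=0,1,\dots$, act greedily for $Q_h$, observe the next state, and then end the epoch with probability $1-\gamma$. Break ties by a fixed rule, and take a fixed action when $h\ge U$.

**Low dimension ($d<T$).** For $\theta\sim\mu$ and a countably valued sketch, let

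$$m_h=\mathbb E[\theta|Z_h],\qquad \Sigma_h=\lambda_h\mathbf I+\mathbb E\,\mathrm{Cov}(\theta|Z_h),$$

$$\Psi(\mu,Z)=\sum_{h<U}\big[\alpha_hI(\theta;Z_h)+\beta_h\log\det(\Sigma_h/\lambda_h)\big].$$

Let $\Psi(\mu)$ be the infimum over such sketches. We use a sketch with $\Psi(\mu,Z)\le\Psi(\mu)+\epsilon$, and predict

$$f_h=\min\big\{H,\ \langle m_h,\phi_{V_{h+1}}\rangle+\beta_h\|\phi_{V_{h+1}}\|_{\Sigma_h}^2\big\}.$$

**High dimension ($d\ge T$).** Let $\chi_h=\theta+\sigma_h\xi_h$, with independent standard Gaussian vectors $\xi_h$, and take $Z_h=(\chi_h,\dots,\chi_{U-1})$. Let $f_h$ be $\langle\chi_h,\phi_{V_{h+1}}\rangle$ clipped to $[0,H]$. Here we put $\Psi(\mu)=\Psi(\mu,Z)=\sum_{h<U}\alpha_hI(\theta;Z_h)$.

In both cases, $f_h$ and $V_h$ take values in $[0,H]$ and are determined by $Z_h$.

## 5 Main Theory

**Theorem 5.1.** For all $d\ge1$, $B\ge2$ and $T\ge2$,

$$\mathrm{Reg}^*(d,B,T)\lesssim R\log^4(BT).$$

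**Theorem 5.2.** There is a constant $C=C(\gamma,A)$ such that, for all $B\ge2$ and $d,T\ge C$,

$$\mathrm{Reg}^*(d,B,T)\gtrsim R/\log T.$$

Evaluating (1) gives the phase diagram.

**Corollary 5.3.** Let $\kappa=\log(1/\gamma)/\log A$ and $d,T\ge C$. For constant $B\ge 2$, the minimax regret is as follows, up to logarithmic factors.

| Regime | Minimax regret |
|---|---|
| $A\gamma^2\le1$ | $\min\{\sqrt{dT},\ T^{3/4}\}$ |
| $A\gamma^3\le1<A\gamma^2$ | $\min\{d^{3/4-\kappa/2}\sqrt T,\ d^{3/2-1/(2\kappa)}T^{1/(4\kappa)},\ T^{3/4}\}$ |
| $A\gamma^3>1$ | $\min\{d^{3/4-\kappa/2}\sqrt T,\ d^{(1-3\kappa)/4}T^{3/4},\ T^{1/(1+\kappa)}\}$ |

For $B=d$, it is $\min\{\sqrt{dT},T\}$ if $A\gamma^2\le1$, and otherwise

$$\min\big\{d^{3/4-\kappa/2}\sqrt T,\ (d^{2\kappa}T)^{1/(1+2\kappa)},\ T\big\}.$$

**Remark 5.4.** Take two actions and $\gamma=0.9$. For large $T$, the regret is about $d^{0.674}\sqrt T$. For bounded $B$ it never exceeds about $T^{0.868}$, however many features there are. With two actions, the transitions occur at $\gamma\approx0.707$ and $\gamma\approx0.794$.

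**Remark 5.5.** Depth $h$ acts as a contextual bandit with $K_h$ arms and $\gamma^hT$ rounds. One might expect discounting to multiply the bandit regret by $\gamma^h$, which would put both transitions at $A\gamma^4=1$. It shortens the horizon instead. Ignoring a distant reward has a discounted cost, but the learner pays in full for a test at the moment it makes it.

**Remark 5.6.** Theorem 5.1 is a statistical result: the policy comes from a minimax theorem, and we do not claim it is efficient to compute. The constants depend on $A$, so there is no conflict with the $\Omega(d\sqrt T)$ bound for $2^{d-1}$ actions.

## 6 Proof Sketch of the Main Theory

### 6.1 Proof Sketch of Theorem 5.1

Fix an epoch and condition on the past. Call its first state $s_0$, and let $\mu$ and $\mu^+$ be the posteriors before and after it. For the analysis, draw a sketch $Z$ of the true parameter $\theta\sim\mu$. Tildes now mark objects computed from the algorithm's independent copy $\tilde Z$, including its policy $\tilde\pi$.

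We consider two paths from $s_0$ under $P_\theta$, both independent of $Z$ given $\theta$:

- $\omega_h^*=(s_0,a_0^*,\dots,s_h^*,a_h^*)$ follows a deterministic optimal policy for $\theta$;
- $\omega_h=(s_0,a_0,\dots,s_h,a_h)$ follows $\tilde\pi$, ignoring the end of the epoch.

Define the errors

$$e_h^-=\mathbb E\big[(P_\theta V_{h+1}-f_h)(s_h^*,a_h^*)\big],\qquad e_h^+=\mathbb E\big[(\tilde f_h-P_\theta\tilde V_{h+1})(s_h,a_h)\big].$$

For an observation $O$, let $\Sigma_h(O)=\lambda_h\mathbf I+\mathbb E[\mathrm{Cov}(\theta|Z_h,O)\,|\,O]$. We measure progress by

$$\iota_h=I(Z_h;\omega_h,s_{h+1}),\qquad \ell_h=\log\det\Sigma_h-\mathbb E\log\det\Sigma_h(\omega_h,s_{h+1}),$$

with $\ell_h=0$ by convention when $d\ge T$.

**Lemma 6.1.** For $h<U$, $\ \gamma^he_h^-\lesssim\epsilon\log^3T$.

Thus the sketched values are nearly optimistic on average. In low dimension, a failure of optimism would let us improve the sketch by appending the optimal path to it.

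**Lemma 6.2.** For $h<U$, $\ \gamma^he_h^+\lesssim\epsilon\log T+\gamma^h(\alpha_h\iota_h+\beta_h\ell_h)$.

**Lemma 6.3.** We have $0\le\Psi(\mu)\lesssim R\log^2(BT)$ and

$$\sum_{h<U}\gamma^h(\alpha_h\iota_h+\beta_h\ell_h)\le\Psi(\mu)-\mathbb E\Psi(\mu^+)+\epsilon.$$

By these lemmas, an epoch costs $\tilde O(\epsilon)$ plus a multiple of the drop in $\Psi$. Appendix A.1 sums these costs.

### 6.2 Proof Sketch of Theorem 5.2

The hard MDP is built from independent blocks. Each block keeps producing short lists of candidates for its own parameter.

**One block.** Fix integers $D\ge G$ and $q\ge1$. Put $\Delta=1/(8\sqrt q)$ and $\Lambda=10^{-5}G$. Let $\nu$ be $N(0,\mathbf I_D/D)$ conditioned on $\|v\|_2\le2$. Draw independently:

- a *true point* $(u^*,v^*)$, where $\log u^*$ is uniform on $[0,\Lambda]$ and $v^*\sim\nu$ is independent of $u^*$;
- *decoys*, forming a Poisson process on $[1,e^\Lambda]\times\mathbb R^D$ with intensity $D\,du\,\nu(dv)$.

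The *codebook* is their unlabelled union. *Measuring* a vector $x$ with $\|x\|_2\le2$ returns a fresh sign $y\in\{\pm1\}$ with mean $\Delta\langle x,v^*\rangle$.

The block runs for $G+1$ phases. Let

$$L_t(v)\propto\prod\big(1+y\Delta\langle x,v\rangle\big),\qquad \int L_t\,d\nu=1,$$

where the product is over all measurements in the first $t$ phases. The *list* of phase $t+1$ consists of the codebook points $(u,v)$ for which $t$ is the first index with $L_t(v)\ge u$. A list with more than $3D$ points is replaced by the empty list. In each phase, every listed $v$ and each of the $D$ coordinate vectors is measured $q$ times.

**Lemma 6.4.** There are absolute constants $C_0,G_0$ such that the following hold for $G\ge G_0$.

(a) With probability at least $1/2$ the block is *good*. This means that $\|v^*\|_2^2\ge3/4$, that the true point is listed in some phase, and that its posterior probability at the end of that phase is at most $C_0/(DG)$. The posterior conditions on the codebook and all outcomes so far.

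(b) The true point is listed in any given phase with probability at most $C_0/G$.

(c) Call a point *profitable* if $\langle v,v^*\rangle>1/4$. The expected number of profitable codebook points is at most $2$.

**The MDP.** Take $M$ independent blocks, divided into groups of $G$, and a depth $h$ with $A^h\ge3DG$. The codebooks are part of the known feature mapping. The state records all past actions and outcomes.

Fix $h_0\ge2$ with $2H\gamma^{h_0}\le1/16$, and divide time into *rounds* of $h+h_0$ steps. A *stage* carries out one phase for one group, and the stages run in order. The points on that group's lists are the *arms* of the stage. Each arm is assigned a distinct word in $\mathcal A^h$.

A stage begins with $N=\lceil\gamma^{-h}DGq\rceil$ *free rounds*:

1. In steps $0,\dots,h-1$, the learner spells a word.
2. In step $h$, action 1 *probes* the arm with that word, which means that the arm is measured. An arm is *exhausted* after $q$ probes. Other actions, unassigned words and exhausted arms result in a *pass*.
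3. In step $h+1$, the reward is $(1+y)/2$ after a probe with outcome $y$, and $1/2+\Delta/4$ after a pass. All other rewards are zero.

The stage ends with *forced rounds*, which make the remaining measurements of the phase one at a time. They ignore the learner's actions and pay the passing reward. After the last stage, every round is a pass.

**Lemma 6.5.** In this MDP:

(a) probing an unprofitable arm has gap at least $\gamma\Delta/16$;

(b) in a free round with an unexhausted arm satisfying $\langle v,v^*\rangle\ge3/4$, the gaps sum to at least $\gamma^{h+1}\Delta/16$ unless a profitable arm is probed.

The learner must therefore either exhaust many decoys or leave many true points unused. This gives the next lemma, after enlarging $G_0$ if necessary.

**Lemma 6.6.** Suppose that $D\ge G\ge G_0$, that $G$ divides $M$, and that

$$3DG\le A^h,\qquad MD<d,\qquad M\le B^2q,\qquad 12(h+h_0)MDGq\le n_h.$$

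Then $\mathrm{Reg}^*(d,B,T)\gtrsim MDG\sqrt q$.

Appendix A.2 chooses the parameters to match (1).

## 7 Conclusion

For a fixed discount factor and number of actions, formula (1) gives the minimax regret of linear kernel MDPs up to logarithmic factors. The exponent of the dimension starts to rise at $A\gamma^2=1$, and the dimension-free exponent of $T$ starts to rise at $A\gamma^3=1$. We have not determined the optimal dependence of the constants on $\gamma$ and $A$, or whether an efficient algorithm attains these rates.

## A Proof of Main Theory

### A.1 Proof of Theorem 5.1

An epoch includes step $h$ with probability $\gamma^h$. The expected sum of its gaps is therefore $\mathbb E[V_\theta^*(s_0)-V_\theta^{\tilde\pi}(s_0)]$.

Unroll $V_h\ge Q_h$ along $\omega^*$, and unroll $\tilde V_h(s_h)=\tilde Q_h(s_h,a_h)$ along $\omega$. This gives

$$\mathbb E[V_\theta^*(s_0)-V_0(s_0)]\le H\gamma^U+\sum_{h<U}\gamma^{h+1}e_h^-,\qquad \mathbb E[\tilde V_0(s_0)-V_\theta^{\tilde\pi}(s_0)]\le\sum_{h<U}\gamma^{h+1}e_h^+.$$

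The variables $V_0(s_0)$ and $\tilde V_0(s_0)$ have the same law. By Lemmas 6.1–6.3, the expected sum of gaps in the epoch is at most a constant times

$$\epsilon\log^4T+\big[\Psi(\mu)-\mathbb E\Psi(\mu^+)+\epsilon\big].$$

The first $T$ epochs cover the first $T$ steps. Summing over them yields $\mathbb E\sum_{t\le T}g_t\lesssim R\log^4(BT)$ for every finitely supported prior.

It remains to remove the prior. There are countably many histories, so the deterministic policies form a compact metrizable product space. For each $\theta$, the quantity $\mathbb E\sum_{t\le T}g_t$ is continuous on this space by dominated convergence.

Fan's (1953) minimax theorem gives $\min_x\sup_y=\sup_y\min_x$ for a bi-affine function on a product of convex sets, provided the first set is compact Hausdorff and the function is continuous in $x$. Apply it to mixtures of deterministic policies and finitely supported priors. One randomized policy then satisfies the bound for every $\theta\in\mathcal B$, and (2) finishes the proof. ∎

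### A.2 Proof of Theorem 5.2

Let $h$ attain the maximum in (1). Increasing $h$ by a constant loses at most a constant factor, so we may assume $A^h\ge12G_0^2$. Since $n_h\gtrsim R\ge\sqrt T$, we have $h\lesssim\log T$.

Round $n_h/(12(h+h_0))$, $d-1$ and $B$ down to powers of $4$, and call the results $n,d',B'$. Let $K$ be $\min\{A^h/3,\ d',\ n/G_0^2\}$, rounded down in the same way. If $C$ is large enough, then $K\ge G_0^2$. Put

$$M=\min\Big\{\frac nK,\ B'\sqrt{\frac nK},\ \frac{d'}{\sqrt K}\Big\},\qquad G=\min\{M,\sqrt K\},\qquad D=\frac KG,\qquad q=\frac n{MK}.$$

These are positive integers and powers of two, with $D\ge G\ge G_0$. Also $MD=\max\{K,M\sqrt K\}\le d'$ and $M\le B^2q$. Lemma 6.6 gives

$$\mathrm{Reg}^*\gtrsim\sqrt{MKn}=\min\big\{n,\ (KB'^2n^3)^{1/4},\ (Kd'^2n^2)^{1/4}\big\}.$$

Either $K\gtrsim K_h$, or $d'\ge K\gtrsim n$ and all three terms are $\gtrsim n$. In both cases the minimum is $\gtrsim R/\log T$. ∎

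### A.3 Proof of Corollary 5.3

Substituting $K=A^h$ shows that, up to constants,

$$R=\max_{1\le K\le d}\min\big\{TK^{-\kappa},\ B^{1/2}T^{3/4}K^{(1-3\kappa)/4},\ \sqrt{dT}\,K^{(1-2\kappa)/4}\big\}.$$

Each term is monotone in $K$. The maximum therefore equals the smallest of the following values: the nonincreasing terms at $K=1$, the increasing terms at $K=d$, and the values at which an increasing term crosses a nonincreasing one.

For $B=d$, the second term is redundant. For constant $B$, we may put $B=1$ in the formula. At a crossing of the first and third terms with $K\le d$, the second term is then smaller, so this crossing is redundant. The remaining values give the stated formulas. ∎

## B Proof of Lemmas in Section 6.1

For a path $\omega$ ending in $(s_h,a_h)$, let $p_\theta(\omega)=\prod_{j<h}P_\theta(s_{j+1}|s_j,a_j)$. Any policy produces $\omega$ with probability at most $p_\theta(\omega)$, and

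$$\sum_\omega p_\theta(\omega)=A^{h+1}.\tag{4}$$

Write $\omega\sim\tilde\pi$ if the actions in $\omega$ agree with $\tilde\pi$, and put $w(\omega)=\Pr(\omega\sim\tilde\pi)$. Given $\theta$ and $\tilde Z$, the path $\omega_h$ has law $p_\theta(\omega)1\{\omega\sim\tilde\pi\}$. Because this factorizes, $\tilde Z$ is independent of $(\theta,Z,s_{h+1})$ given $\omega_h$.

We need two auxiliary lemmas.

**Lemma B.1.** Let $O$ be a function of $O'$. Put $m=\mathbb E[\theta|Z_h,O]$ and $m'=\mathbb E[\theta|Z_h,O']$. Then

$$\mathbb E\|m'-m\|^2_{\Sigma_h(O)^{-1}}+\tfrac16\Pr\big(\Sigma_h(O')\not\succeq\tfrac12\Sigma_h(O)\big)\le\mathbb E\log\frac{\det\Sigma_h(O)}{\det\Sigma_h(O')}.$$

*Proof.* Let $\rho_i$ be the eigenvalues of $\Sigma_h(O)^{-1}\Sigma_h(O')$. The right side equals

$$\mathbb E\sum_i(1-\rho_i)+\mathbb E\sum_i(\rho_i-1-\log\rho_i).$$

By the law of total covariance, the first term is $\mathbb E\|m'-m\|^2_{\Sigma_h(O)^{-1}}$. Each summand in the second is nonnegative, and exceeds $1/6$ when $\rho_i<1/2$. ∎

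**Lemma B.2.** Let $d\ge T$. Run any policy in $P_\theta$, possibly depending on $\theta$ and $Z_h$. Then $\mathbb E|f_h-P_\theta V_{h+1}|(s_h,a_h)\lesssim\sigma_h\sqrt U$.

*Proof.* At a fixed pair $(s,a)$, the error is at most $\sigma_h|\langle\xi_h,\phi_{V_{h+1}}(s,a)\rangle|$. Given $\theta$ and the later $\chi_j$, this inner product is a centered Gaussian with variance at most $H^2$. By (4), the error $X$ at the visited pair satisfies

$$\mathbb E\exp\big(X^2/(4\sigma_h^2H^2)\big)\le\sqrt2A^{h+1}.$$

Jensen's inequality completes the proof. ∎

### B.1 Proof of Lemma 6.1

For $d\ge T$, apply Lemma B.2. Suppose now that $d<T$.

From the support of $\mu$, choose a basis $\theta^1,\dots,\theta^k$ of its span with maximal volume. By Cramer's rule, every $\theta$ in the support has coefficients in $[-1,1]$ in this basis. Hence

$$P_\theta\le\sum_iP_{\theta^i}\le d\bar P,$$

where $\bar P$ is the average of the $k$ kernels. Given $\theta$, the law of $\omega_h^*$ is thus at most $(Ad)^U$ times the path law under $\bar P$ with uniform actions. It follows that $I(\theta;\omega_h^*)\le U\log(Ad)$.

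Form a new sketch by replacing $Z_j$ with $(Z_j,\omega_h^*)$ for every $j\le h$. Each of these informations grows by at most $U\log(Ad)$, and no $\Sigma_j$ grows.

Let $m^*=\mathbb E[\theta|Z_h,\omega_h^*]$. The matrix $\Sigma_h$ decreases by $\mathbb E(m^*-m_h)(m^*-m_h)^\top$. By concavity, $\log\det\Sigma_h$ decreases by at least $\mathbb E\|m^*-m_h\|^2_{\Sigma_h^{-1}}$. The original sketch was $\epsilon$-optimal, so

$$\beta_h\,\mathbb E\|m^*-m_h\|^2_{\Sigma_h^{-1}}\le U\log(Ad)\sum_{j\le h}\alpha_j+\epsilon.$$

The vector $x=\phi_{V_{h+1}}(s_h^*,a_h^*)$ is determined by $(Z_h,\omega_h^*)$, and $\langle m^*,x\rangle\le H$. Therefore

$$e_h^-\le\mathbb E\big(\langle m^*-m_h,x\rangle-\beta_h\|x\|_{\Sigma_h}^2\big)_+\le\frac{\mathbb E\|m^*-m_h\|_{\Sigma_h^{-1}}^2}{4\beta_h}.$$

The last two displays and (3) give $\gamma^he_h^-\le(U^2\log(Ad)+1)\epsilon$. ∎

### B.2 Proof of Lemma 6.2

We drop the subscript $h$ from $\alpha,\beta,\lambda,\sigma,m,\Sigma,\omega,\iota,\ell$, and write $s'=s_{h+1}$.

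**Low dimension.** Put $x=\phi_{\tilde V_{h+1}}(s_h,a_h)$ and $x^\circ=x\,1\{\beta\|x\|_\Sigma^2\le H\}$. Then

$$e_h^+\le\mathbb E\langle\tilde m-\theta,x^\circ\rangle+\mathbb E\min\{H,\beta\|x\|_\Sigma^2\}.\tag{5}$$

Define

$$m'=\mathbb E[\theta|Z_h,\omega],\quad m''=\mathbb E[\theta|Z_h,\omega,s'],\quad\bar\theta=\mathbb E\theta,\quad\bar\theta'=\mathbb E[\theta|\omega],\quad\Sigma'=\Sigma_h(\omega).$$

*Step 1: the bonus.* By the conditional independence noted after (4),

$$\mathbb E\big[(m''-m')\tilde V_{h+1}(s')\,\big|\,\omega,\tilde Z\big]=\mathbb E\big[(\theta-m')\langle\theta,x\rangle\,\big|\,\omega,\tilde Z\big]=(\Sigma'-\lambda\mathbf I)x.$$

The squared $\Sigma'^{-1}$-norm of the right side is at least $\|x\|_{\Sigma'}^2-2\lambda H^2$. Jensen's inequality and Lemma B.1 give $\mathbb E\|x\|^2_{\Sigma'}\le H^2(\ell+2\lambda)$.

Lemma B.1 also shows that $\Sigma\preceq2\Sigma'$ except with probability $6\ell$. Since $\beta\ge1$, the second term of (5) is $\lesssim\beta\ell+\beta\lambda$.

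*Step 2: a seminorm controlled by the progress.* Define

$$|u|_\omega=\sup\big\{|\langle u,\phi_V(s_h,a_h)\rangle|\ :\ 0\le V\le H,\ \ \beta\|\phi_V(s_h,a_h)\|_\Sigma^2\le H\big\}.$$

We claim that

$$\mathbb E|m'-m|_\omega^2\lesssim\ell/\beta,\qquad \mathbb E|m'-\bar\theta'|_\omega^2\lesssim\iota,\qquad \mathbb E|\bar\theta'-\bar\theta|_\omega^2\lesssim\iota+\ell/\beta.\tag{6}$$

The first bound follows from $|u|_\omega^2\le(H/\beta)\|u\|^2_{\Sigma^{-1}}$ and Lemma B.1.

For the second, $P_{m'}$ and $P_{\bar\theta'}$ give the laws of $s'$ conditional on $(Z_h,\omega)$ and on $\omega$. Pinsker's inequality bounds the expectation by $H^2I(Z_h;s'|\omega)/2$.

For the third, write

$$\bar\theta'-\bar\theta=\mathbb E[m'-m|\omega]+\big(\mathbb E[m|\omega]-\mathbb Em\big).$$

Jensen's inequality and the first bound control the first part. Since $\langle m,\phi_V\rangle\in[0,H]$, Pinsker's inequality bounds the mean squared seminorm of the second part by $H^2I(Z_h;\omega)/2$. This proves (6).

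By the triangle inequality, $\mathbb E|m-\bar\theta|_\omega^2\lesssim\iota+\ell/\beta$. Let $\Gamma$ be the same expectation with $Z_h$ and $\omega$ drawn independently from their marginals. The integrand is at most $H^2$. For densities $p,p'$ we have

$$p'\le2p+2(\sqrt p-\sqrt{p'})^2,\qquad \int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p').$$

Applying these to the joint and product laws gives $\Gamma\lesssim\iota+\ell/\beta$.

*Step 3: decoupling.* Let $u=\tilde m-\bar\theta$. We bound $\mathbb E\langle u,x^\circ\rangle$ in two ways.

First, put $S=\mathbb Euu^\top$, with pseudoinverse $S^+$. Cauchy–Schwarz gives

$$\mathbb E\langle u,x^\circ\rangle\le\big(\mathbb E\|u\|^2_{S^+}\ \mathbb E\|x^\circ\|_S^2\big)^{1/2}\le\sqrt{d\,\Gamma}.$$

Second, the law of $(\tilde Z,\omega)$ has density $1\{\omega\sim\tilde\pi\}/w(\omega)$ with respect to the product of its marginals. By (4), this density has second moment at most $A^{h+1}$. Hence

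$$\mathbb E\langle u,x^\circ\rangle\le\mathbb E|u|_\omega\le\sqrt{A^{h+1}\Gamma}.$$

Finally, $\mathbb E\langle\bar\theta-\theta,x^\circ\rangle=\mathbb E\langle\bar\theta-\bar\theta',x^\circ\rangle$, which (6) controls. Substituting in (5) and using $\alpha\le\beta^2$, we obtain

$$e_h^+\lesssim\sqrt{K_h(\iota+\ell/\beta)}+\beta\ell+\beta\lambda\lesssim K_h/\alpha+\beta\lambda+\alpha\iota+\beta\ell.$$

Both $\gamma^hK_h/\alpha$ and $\gamma^h\beta\lambda$ equal $\epsilon$, which proves this case.

**High dimension.** For $h<U$ we have $n_h>R$. In any dimension, (1) therefore implies

$$K_hB^2n_h^3\le R^4\qquad\text{or}\qquad K_hd^2n_h^2\le R^4.\tag{7}$$

When $d\ge T$, the second alternative is impossible. The first gives $K_h<n_h\le d$, so $K_h=A^h$.

Extend $p_\theta$ to pairs $(\omega,s')$, and put $\bar p=\mathbb Ep_\theta$ and $p_{Z_h}=\mathbb E[p_\theta|Z_h]$. Then $e_h^+$ is the mean of $\tilde f_h(s_h,a_h)-\tilde V_{h+1}(s')$ when, given $\tilde Z$, the pair $(\omega,s')$ has law $1\{\omega\sim\tilde\pi\}\bar p$.

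Replacing $\bar p$ by $p_{\tilde Z_h}$ amounts to running $\tilde\pi$ under a parameter drawn conditionally on $\tilde Z_h$. By Lemma B.2, the mean would then be $\lesssim\sigma\sqrt U$.

To compare the two laws, use $(\bar p-p)_+\le2\sqrt{\bar p}\,|\sqrt{\bar p}-\sqrt p|$ and Cauchy–Schwarz. Their expected total variation distance is at most

$$2\Big(\mathbb E\sum\frac{1\{\omega\sim\tilde\pi\}\,\bar p}{w}\Big)^{1/2}\Big(\mathbb E\sum w\big(\sqrt{\bar p}-\sqrt{p_{\tilde Z_h}}\big)^2\Big)^{1/2}\le2\sqrt{A^{h+1}\iota},$$

where the sums are over $(\omega,s')$ with $w(\omega)>0$. The last step uses (4), and the fact that $w\bar p$ and $wp_{Z_h}$ are the marginal and conditional laws of $(\omega,s')$.

Thus $e_h^+\lesssim\sigma\sqrt U+K_h/\alpha+\alpha\iota$. Multiplying by $\gamma^h$ finishes the proof. ∎

### B.3 Proof of Lemma 6.3

Let $O$ be the trajectory of the epoch. Keeping the same conditional law of the sketch gives $\Psi(\mu^+)\le\Psi(\mu^+,Z)$. Since $O$ and $Z$ are independent given $\theta$,

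$$I(\theta;Z_h|O)=I(\theta;Z_h)-I(Z_h;O).$$

In passing to $\mu^+$, the matrix $\Sigma_h$ becomes $\Sigma_h(O)$.

Condition on the length of the epoch, which is independent of all else. By monotonicity of information and Lemma B.1, the expected decrease of the $h$-th summand is nonnegative. It is at least $\alpha_h\iota_h+\beta_h\ell_h$ if the epoch includes step $h$, which happens with probability $\gamma^h$. Together with $\Psi(\mu,Z)\le\Psi(\mu)+\epsilon$, this proves the displayed inequality.

Clearly $\Psi\ge0$. For the upper bound when $d<T$, use a constant sketch. We have $\mathrm{tr}\,\mathrm{Cov}(\theta)\le B^2$ and $1/\lambda_h\le T^2$. If $j$ attains the maximum defining $\beta_h$, then the $h$-th summand is at most

$$\beta_h\min\Big\{\frac{B^2}{\lambda_h},\ d\log(1+B^2T^2)\Big\}\lesssim\min\Big\{\frac{K_jB^2n_j^3}{R^3},\ \frac{\sqrt{K_j}\,d\,n_j}{R}\Big\}\log(BT).$$

By (7), the minimum on the right is at most $R$.

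When $d\ge T$, the Gaussian channel bound gives $I(\theta;Z_h)\le\sum_{j\ge h}B^2/(2\sigma_j^2)$. Hence the $h$-th summand is $\lesssim K_hB^2n_h^3/R^3\le R$. In either case, sum over $h<U$. ∎

## C Proof of Lemmas in Section 6.2

### C.1 Proof of Lemma 6.4

Constants in this proof are absolute. We write $o(1)$ for quantities that vanish as $G_0\to\infty$, uniformly in $q$ and $D\ge G\ge G_0$.

Consider the *null experiment*, which has the same $v^*$ and decoys but omits the true point from the codebook. Write $L_t^0$ for its likelihoods. It is independent of $u^*$. Given the decoys and its first $t$ phases, $v^*$ has law $\nu_t=L_t^0\nu$.

Let $\tau$ be the first $t\le G$ with $L_t^0(v^*)\ge u^*$, and let $\tau=\infty$ if there is none. Couple the actual and null experiments so that they agree through phase $\tau$.

*Step 1: lists are short.* Reveal the Poisson process region by region. The null list of phase $t+1$ comes from the region

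$$\Big\{(u,v):\ \max_{s<t}L_s^0(v)<u\le L_t^0(v)\Big\}.$$

This region is determined by earlier lists and outcomes, and it is disjoint from the earlier regions. Its intensity is at most $D\int L_t^0\,d\nu=D$. It therefore contains $3D$ or more decoys with probability at most $e^{-D}$.

So, outside an event of probability $o(1)$, whenever $\tau\le G$ the actual list of phase $\tau+1$ is the null list together with the true point.

*Step 2: the likelihood rises slowly.* Let $J_t=\log(L_t^0(v^*)/L_{t-1}^0(v^*))$. Let $J_t'$ be the value it would take if phase $t$ also included $q$ measurements of $v^*$. We claim that

$$\mathbb E(J_t)_+^2=O(1),\qquad \mathbb E(J_t')_+^2=O(1).\tag{8}$$

Given the decoys and earlier phases, draw $v\sim\nu_{t-1}$ independently. By Jensen's inequality, $J_t$ is at most the average over $v$ of

$$Y=\sum\log\frac{1+y\Delta\langle x,v^*\rangle}{1+y\Delta\langle x,v\rangle},$$

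where the sum is over the measurements of phase $t$.

Given $v$, $v^*$ and the list, the summands are independent. Put $\delta=\Delta\langle x,v^*-v\rangle$. Since $4\Delta\le1/2$, each summand has absolute value at most $2|\delta|$ and mean in $[0,2\delta^2]$. Thus

$$\mathbb EY^2\le4\,\mathbb E(S+S^2),\qquad S=\frac1{64}\sum_x\langle x,v^*-v\rangle^2,$$

where $x$ ranges over at most $4D$ measured vectors.

Brascamp and Lieb (1976, Theorem 5.1) proved that reweighting a Gaussian by a log-concave function does not increase the centered absolute moments, of any order at least $1$, of a linear form. The law $\nu_{t-1}$ is such a reweighting of $N(0,\mathbf I/D)$. Hence the conditional mean of $\langle x,v^*-v\rangle^4$ is $O(D^{-2})$, and $\mathbb ES^2=O(1)$. Adding the measurements of $v^*$ increases $S$ by at most $1$. This proves (8).

Given the null experiment and the extra outcomes, $\tau=t$ has probability at most $(J_t)_+/\Lambda$, because $\log u^*$ is uniform. This proves (b). It also gives

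$$\Pr(\tau\le G,\ J_\tau+J'_{\tau+1}>C_1)\le\frac1{\Lambda C_1}\sum_{t\le G}\mathbb E\big[(J_t)_+\big((J_t)_++(J'_{t+1})_+\big)\big]\le0.01\tag{9}$$

for a large enough constant $C_1$.

*Step 3: the threshold is reached.* Let $\hat v_i$ be the average outcome for coordinate vector $i$ in the first $G$ null phases, divided by $\Delta$. Given $v^*$, these estimates are independent and unbiased, with variance at most $64/G$.

We have $\|v^*\|_2^2\ge3/4$ with probability $1-o(1)$. By Chebyshev's and Markov's inequalities, with probability $0.99-o(1)$,

$$\langle\hat v,v^*\rangle\ge1/2\qquad\text{and}\qquad\|\hat v\|_2^2\le6800D/G.$$

Under the second condition, the half-space $\{v:\langle\hat v,v\rangle\ge1/2\}$ has $\nu$-measure at most $2e^{-G/54400}$. The part of it on which $L_G^0<e^\Lambda$ has $\nu_G$-measure at most $2e^{\Lambda-G/54400}=o(1)$. Therefore $\Pr(\tau\le G)\ge0.99-o(1)$.

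*Step 4: the true point is still hidden.* The law of the true point has density $1/(D\Lambda u)$ with respect to the decoy intensity. Given the codebook, a point $(u,v)$ is therefore the true one with probability proportional to $1/u$. After $t$ actual phases, this probability is

$$\frac{L_t(v)}{u\,W_t},\qquad W_t=\sum_{(u',v')\in\text{codebook}}\frac{L_t(v')}{u'}.$$

The decoys' contribution to $W_0$ has mean $D\Lambda$ and variance at most $D$. So $W_0\ge D\Lambda/2$ with probability $1-o(1)$.

Given the codebook, $W_0/W_t$ is the likelihood ratio of the data under a fresh parameter drawn from $\nu$ against their actual law. It is a nonnegative martingale with mean one. By the maximal inequality, $\inf_tW_t\ge W_0/100$ with probability at least $0.99$.

Finally, $L_{\tau-1}(v^*)<u^*$. When $\tau\le G$, and outside the exceptional events of Step 1 and (9), we thus have $L_{\tau+1}(v^*)/u^*\le e^{C_1}$. The posterior probability of the true point after phase $\tau+1$ is then at most $200e^{C_1}/(D\Lambda)$. The failure probabilities total $0.03+o(1)$, which proves (a).

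*Step 5: decoys are unprofitable.* There are at most $De^\Lambda$ decoys on average. Each is profitable with probability at most $2e^{-D/128}$. The product is $o(1)$, which proves (c). ∎

### C.2 Proof of Lemma 6.5

Subtract from all values the value of always passing, which depends only on the position within the round. A probe changes the mean reward of step $h+1$ by

$$\frac\Delta2\Big(\langle v,v^*\rangle-\frac12\Big)\le2\Delta.$$

The relative optimal value at the start of any round therefore lies in $[0,2H\gamma^{h+1}\Delta]$. Discounted to step $h+1$ of the preceding round,ingit lies in $[0,\Delta/16]$.

Hence the relative value of $Q^*$ at step $h$ is:

- in $[0,\gamma\Delta/16]$ for a pass;
- at most $-\gamma\Delta/16$ for an unprofitable probe;
- at least $\gamma\Delta/8$ for a probe with $\langle v,v^*\rangle\ge3/4$.

This proves (a). The first $h$ steps of a round are deterministic and unrewarded, so $\sum_{j\le h}\gamma^jg_j=V^*(s_0)-\gamma^hQ^*(s_h,a_h)$. This gives (b). ∎

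### C.3 Proof of Lemma 6.6

*The instance is valid.* Put $\theta=\sqrt2\,(1,\Delta v_1^*,\dots,\Delta v_M^*)$, padded with zeros. A deterministic transition has feature $(1,0)/\sqrt2$. When $x$ is measured, outcome $y$ has feature $(1,yx)/(2\sqrt2)$, with $x$ placed in its block.

These features give the required transition probabilities, and $\|\phi_V\|_2\le1$ for $0\le V\le1$. Also $\|\theta\|_2^2\le2+M/(8q)\le B^2$.

There are at most $2M$ stages. Each has at most $N+4DGq\le6\gamma^{-h}DGq$ rounds, so all stages finish within $T$ steps.

For fixed codebooks, the minimax regret is at least the Bayes regret under the conditional law of $\theta$. By (2), it suffices to bound from below the expected sum of gaps of any learner who knows the codebooks.

*Many stages offer a true point.* Generate the $q$ outcomes for every measured vector in advance. The forced rounds reveal whichever outcomes the learner did not. Consequently the blocks evolve independently of each other and of the learner.

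Call a good block *isolated* if no other block in its group lists its true point in the same phase. By Lemma 6.4(a) and (b), a block is good and isolated with probability at least

$$\tfrac12(1-C_0/G)^G\ge c,$$

where $c>0$ is an absolute constant once $G_0\ge2C_0$.

Let $X$ be the number of arms that the learner exhausts. Whether an arm was exhausted is determined by the information available at the end of its stage. Conditioning on that information shows that the expected number of exhausted true points of good blocks is at most $C_0\,\mathbb EX/(DG)$.

*Case 1: $\mathbb EX\ge cMDG/(2C_0)$.* On average at most $2M$ arms are profitable, by Lemma 6.4(c). For large $G_0$, the learner therefore makes $\gtrsim MDGq$ unprofitable probes in expectation. By Lemma 6.5(a), the expected sum of gaps is $\gtrsim MDGq\Delta$.

*Case 2: $\mathbb EX<cMDG/(2C_0)$.* On average, at least $cM/2$ distinct stages contain a true point with $\|v^*\|_2^2\ge3/4$ that is never exhausted. Each of these stages has $N$ free rounds. Over the whole run, at most $2Mq$ rounds probe a profitable arm on average. By Lemma 6.5(b), for large $G_0$ the expected sum of gaps is at least

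$$\Big(\frac{cMN}2-2Mq\Big)\frac{\gamma^{h+1}\Delta}{16}\gtrsim MDGq\Delta.$$

Since $q\Delta=\sqrt q/8$, both cases give the lemma. ∎
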